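# Hearing the Data in the Cascade: The Loss Curve of a Regularized Deep Linear Network Determines Generic Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweeping the strength $\beta$ of an $L_2$ regularizer drives a deep linear network through a cascade of rank transitions. We pose the inverse problem: does the minimal loss, a single function of $\beta$, determine the data? We consider exact global minima of networks without a bottleneck, with known depth and known numbers of inputs and outputs. For all data outside an algebraic hypersurface, the answer is yes: the curve determines the input covariance and the input–output covariance up to rotations of inputs and outputs. For such generic data we also locate this information on the curve. With $d$ inputs and $k\le d$ outputs, the part of the curve just below the onset of learning is shared by exactly $2^{(k-1)(2d-k-2)/2}$ inequivalent data sets. One further number selects the true one. At every depth, the limiting weight norm as $\beta\to0$ suffices. For one hidden layer and $k\ge2$, so does the position of the second transition.

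## I. Introduction

In statistical physics, a free energy measured along one external field is routinely used to draw conclusions about the microscopic system. How much such a curve can reveal is an inverse problem, in the spirit of Kac's question about the shape of a drum [1].

In deep linear networks, the regularization strength acts as the field and the minimal loss as the free energy. The forward problem is well developed. Networks with one output were solved in [2], and the order of their onset of learning was determined in [3] and placed in a wider Landau theory in [4]. Minimizers for whitened inputs were studied in [5]. Ladewig, Ersoy and Wiesner [6] derived the full **cascade of transitions** for aligned covariances and proposed the regularizer as a detector of features of the data.

Under alignment, each transition belongs to one singular direction, and the curve can be read one feature at a time. Generic covariances are not aligned. With $d$ inputs and $d$ outputs, there are then $d(d-1)/2$ relative angles in addition to the $2d$ spectral values, and the learned directions rotate with $\beta$ [6]. It is unclear whether a scalar curve retains all of this information.

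Two earlier lines of work are close to this problem. Yang [7] studies whether the loss of a quadratic network, as a function of training *time*, identifies its initialization. In real algebraic geometry, Helton and Vinnikov [8] characterized the determinants of real symmetric matrix pencils. Plaumann, Sturmfels and Vinzant [9], building on Vinnikov [10], counted the pencils with a given smooth determinant, and we use their count. To our knowledge, the following questions have not been asked:

- **(ID) identifiability:** Does the loss curve determine the data?
- **(FP) first phase:** What exactly is revealed while only one feature is learned?
- **(MI) missing information:** Which further measurement supplies the rest?

**Summary of the Key Findings**

For generic data with $d$ inputs and $k\le d$ outputs, in the setting specified below, we prove:

- **(ID)** At every depth, the loss curve determines $(\Sigma_{xx},\Sigma_{yx})$ up to rotations, among all data of the same dimensions.
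- **(FP)** The first phase carries exactly the information in the polynomial $\det(t+\Sigma_{xx}-z\Sigma_{xy}\Sigma_{yx})$. This leaves $2^{(k-1)(2d-k-2)/2}$ candidates.
- **(MI)** The weight norm at $\beta\to0$ separates the true data from all other candidates. For one hidden layer and $k\ge2$, the second critical strength does so too. In that case, the curve down to the second transition determines the rest of the cascade.

### A. Model Setup & Data

We use the model of [6], with $n\ge2$ layers:
$$
\mathcal L=\mathbb E\,\|W^{(n)}\cdots W^{(1)}x-y\|^2+\beta Q,\qquad Q=\sum_{i=1}^n\|W^{(i)}\|_F^2 .
$$
Here $x\in\mathbb R^d$, $y\in\mathbb R^k$, and all hidden widths are at least $k$. We assume $k\le d$, since surplus outputs can be rotated into zero rows of $\Sigma_{yx}$ and dropped. *Minimizer* always means global minimizer, and its rank is that of the macrostate $\boldsymbol W=W^{(n)}\cdots W^{(1)}$.

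The **data** are the pair
$$
D=(\Sigma,C),\qquad \Sigma=\mathbb E[xx^T]\succ0,\qquad C=\mathbb E[yx^T].
$$
The output covariance only adds the constant $\operatorname{tr}\Sigma_{yy}$, which is the minimal loss at large $\beta$. We subtract it and work with the **gain**
$$
g_D(\beta)=\operatorname{tr}\Sigma_{yy}-\min\mathcal L .
$$
As a maximum of affine functions of $\beta$, the gain is convex, and $-Q$ is a subgradient for every minimizer. In particular, $Q$ is nonincreasing in $\beta$.

The **onset of learning** is $\beta_1=\sup\{\beta:g_D(\beta)>0\}$. Scalars added to matrices stand for multiples of the identity.

### B. Symmetries & Genericity

The gain is unchanged by
$$
(\Sigma,C)\mapsto(O\Sigma O^T,\;O'CO^T),\qquad O\in O(d),\quad O'\in O(k).
$$
We call data related in this way **equivalent**. At most the equivalence class can be recovered.

A set is **thin** if it is semialgebraic and has empty interior. A thin set lies in an algebraic hypersurface. A statement holds for **generic** data if it holds outside a thin set, which may depend on $n,d,k$.

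We use the following standard facts [11]. Sets defined by polynomial conditions and quantifiers are semialgebraic, and their boundaries are thin. Semialgebraic maps do not raise dimension, and injective ones preserve it.

### C. Outline

Section II recalls the aligned case. Section III states the results and describes the first phase, and Sec. IV discusses the assumptions. The remaining proofs are in Apps. A–C.

## II. Reading the Cascade in the Presence of Alignment

Let $\Sigma$ and $C$ be diagonal, with entries $\kappa_j$ and $\eta_j>0$. For one hidden layer, the solution in [6] gives
$$
g_D(\beta)=\sum_{j=1}^k\frac{\max(\eta_j-\beta,0)^2}{\kappa_j}.\tag{1}
$$
If the $\eta_j$ are distinct, they are the transition points, and the jumps of $g_D''$ give $\kappa_1,\dots,\kappa_k$. The first phase reveals only $\eta_1$ and $\kappa_1$, and the variances $\kappa_{k+1},\dots,\kappa_d$ never appear. Generic data reveal much more.

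## III. Reading the Cascade for Generic Data

**Overview:** The central objects are
$$
K(t)=C(\Sigma+t)^{-1}C^T,\qquad P(t)=-K'(t)=C(\Sigma+t)^{-2}C^T
$$
and the **spectral polynomial**
$$
p_D(t,z)=\det(t+\Sigma-zC^TC)=\det(t+\Sigma)\,\det\big(1-zK(t)\big).\tag{2}
$$
By (2), $p_D$ determines the eigenvalues of $K(t)$. We write $h(t)$ for the largest one.

**Theorem 1 (first phase).** *Fix $n\ge2$ and $1\le k\le d$, and let $D$ be generic.*

1. *All minimizers have rank one on an interval just below $\beta_1$.*
2. *Let $\tilde D$ be any data of the same dimensions. Then $g_{\tilde D}=g_D$ on some half-line $(\beta',\infty)$ with $\beta'<\beta_1$ if and only if $p_{\tilde D}=p_D$.*
3. *The data with this property form exactly $2^{(k-1)(2d-k-2)/2}$ equivalence classes.*

For $d=k=3,4,10$, there are $2$, $8$ and $2^{36}$ classes.

Two observables resolve this ambiguity. First, as $\beta\to0$ the optimal macrostates converge to $C\Sigma^{-1}$, so the weight norm converges to
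$$
N(D)=-g_D'(0^+)=n\operatorname{tr}P(0)^{1/n}.
$$
Second, for $n=2$ the optimal macrostate $\boldsymbol W(\beta)$ is unique. For $k\ge2$, we define the **second transition** by
$$
\beta_2(D)=\sup\{\beta:\operatorname{rank}\boldsymbol W(\beta)\ge2\}.
$$

**Theorem 2 (one further number).** *Fix $n\ge2$ and $1\le k\le d$. Let $D$ be generic, and let $\tilde D$ be any data of the same dimensions with $p_{\tilde D}=p_D$. Each of the following implies that $\tilde D$ is equivalent to $D$:*

- *(a) $N(\tilde D)=N(D)$;*
- *(b) $n=2$, $k\ge2$ and $\beta_2(\tilde D)=\beta_2(D)$.*

**Corollary 3 (identifiability).** *Let $D$ be generic and let $\tilde D$ be any data of the same dimensions.*

1. *If $g_{\tilde D}=g_D$, then $\tilde D$ is equivalent to $D$.*
2. *Suppose that at $d^2+1$ distinct values of $\beta$, both data sets have rank-one minimizers with equal gain and equal weight norm. If (a) or (b) also holds, then $\tilde D$ is equivalent to $D$.*

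No genericity is required of the competitor $\tilde D$.

### A. The First Phase Traces an Algebraic Curve

**Effective description:** Write the singular values of $\boldsymbol W$ as $\sigma_i^n$. The smallest weight norm among its factorizations is $n\sum_i\sigma_i^2$ [12]. Hence $g_D=\max_{\boldsymbol W}\Gamma(\boldsymbol W)$, where
$$
\Gamma(\boldsymbol W)=2\operatorname{tr}(\boldsymbol WC^T)-\operatorname{tr}(\boldsymbol W\Sigma\boldsymbol W^T)-n\beta\sum_i\sigma_i^2 .\tag{3}
$$

**Rank-one states:** As for a single output [2], these reduce to ridge regression. Set
$$
q=\frac1{n-1},\qquad \tau=(n-1)\beta^{n/(n-1)}.
$$
Let $\boldsymbol W=uw^T$ with $\|u\|=1$ and $\|w\|=\sigma^n>0$. The AM–GM inequality gives
$$
n\beta\sigma^2=\min_{t>0}\big(t\|w\|^2+\tau t^{-q}\big),
$$
with the minimum attained only at $t=\beta\sigma^{2-2n}$. Therefore
$$
\Gamma(uw^T)=\max_{t>0}\big[2u^TCw-w^T(\Sigma+t)w-\tau t^{-q}\big].\tag{4}
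$$
For fixed $(t,u)$, the bracket is largest at $w=(\Sigma+t)^{-1}C^Tu$, where it equals $u^TK(t)u-\tau t^{-q}$. So whenever there is a minimizer of rank at most one,
$$
g_D(\beta)=\max\Big\{0,\ \sup_{t>0}\big[h(t)-\tau t^{-q}\big]\Big\}.\tag{5}
$$
The right side depends on the data only through $p_D$.

**Inversion:** At a rank-one minimizer, $u$ is a top eigenvector of $K(t)$, and
$$
t=\beta\,(Q/n)^{1-n},\qquad h(t)=g_D(\beta)+\frac{n-1}{n}\,\beta Q .\tag{6}
$$
Each such trained network therefore supplies a zero $(t,1/h(t))$ of $p_D$, which is one *linear* equation for the coefficients of $p_D$. Since $Q$ is nonincreasing, different values of $\beta$ give different values of $t$.

*Proof of Corollary 3.* Part 1 follows from Theorems 1 and 2(a). For part 2, the polynomial $p_D$ is irreducible for generic $D$ (App. A). By (6), it shares $d^2+1$ zeros with $p_{\tilde D}$. Both have degree $d$ and are monic in $t$, so Bézout's theorem makes them equal. Now apply Theorem 2. ∎

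### B. From the Curve to the Data

**Mechanism:** Adding isotropic input noise, and rescaling the inputs in certain data-dependent ways, preserves equality of spectral polynomials. If one observable failed to separate two candidates on an open set of data, it would also fail along all these deformations. A single equality would then become an identity between functions of several variables. Appendix C shows that this identity determines $K(t)$, and hence the data, up to rotation.

**Example:** The following pair is not generic, but it shows both effects in closed form. Take $C=\operatorname{diag}(\sqrt3,\sqrt2,1)$ and
$$
\Sigma=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad
\tilde\Sigma=\begin{pmatrix}2&0&\sqrt2\\0&2&0\\\sqrt2&0&2\end{pmatrix}.
$$
The second data set has one exactly aligned feature, and the first has none. Both have the spectral polynomial
$$
(t+2-2z)\big[(t+2-3z)(t+2-z)-2\big].
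$$
For $n=2$, both enter a rank-one phase at $\beta_1=\sqrt3$ (App. B.1), and their gains agree near it by (5).

The matrices $P=P(0)$ and $\tilde P=\tilde P(0)$ have equal trace and determinant, whereas $\operatorname{tr}P^{-1}=29/3$ and $\operatorname{tr}\tilde P^{-1}=10$. Thus $\det(1+P/r)<\det(1+\tilde P/r)$ for all $r>0$. Since $\operatorname{tr}P^{1/n}$ is a positive constant times
$$
\int_0^\infty r^{1/n-1}\log\det(1+P/r)\,dr,
$$
we obtain $N(D)<N(\tilde D)$ at every depth.

## IV. Discussion

### A. Why Genericity and Known Dimensions Are Assumed

Neither assumption can be dropped in general, as one hidden layer already shows.

**Genericity:** For $C=\operatorname{diag}(1,1)$, the covariances $\operatorname{diag}(2,2)$ and $\operatorname{diag}(3,\tfrac32)$ give the same curve (1).

**Dimensions:** For $n=2$, replacing $\Sigma$ by $2\Sigma$ halves the gain, as the substitution $\boldsymbol W\to\boldsymbol W/2$ in (3) shows. The gain is also additive over direct sums. Indeed, the unique optimum is invariant under a sign change of one input block and the corresponding output block, so it is block diagonal. Hence $(2\Sigma,C)\oplus(2\Sigma,C)$ has the same gain as $(\Sigma,C)$.

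### B. Beyond Exact Measurements

The results concern exact values at global minima. We make no claim about stability under noise, or about the cost of searching the candidates of Theorem 1. For $n\ge3$, training can also end in metastable states [6], whose losses differ from the curve studied here.

## V. Summary & Outlook

For generic data of known dimensions, the regularizer is a complete detector: up to rotations, the loss curve determines both covariance matrices that shape the landscape.

**In the first phase**, each trained network marks a point on a plane algebraic curve. This curve fixes the data up to a finite ambiguity of known size.

**Beyond the first phase**, one number removes that ambiguity.

We leave open whether the end of the first phase also suffices for $n\ge3$, and whether the reconstruction can be carried out in polynomial time.

## References

[1] M. Kac, *Can one hear the shape of a drum?*, Amer. Math. Monthly 73 (1966).

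[2] L. Ziyin, B. Li, X. Meng, *Exact solutions of a deep linear network*, NeurIPS (2022).

[3] L. Ziyin, M. Ueda, *Zeroth, first, and second-order phase transitions in deep neural networks*, Phys. Rev. Research 5 (2023).

[4] J. Chakravarty, D. Jain, I. Kourkoulou, A. Maloney, *Landau theory of regularized neural networks: critical exponents and initialization*, arXiv:2612.27377.

[5] A. Kamber, R. Parhi, *On the loss landscape geometry of regularized deep matrix factorization: uniqueness and sharpness*, arXiv:2603.27072.

[6] B. Ladewig, I. T. Ersoy, K. Wiesner, *Cascading through the hierarchy: regularizer-induced feature detection as phase transitions in deep linear neural networks*, arXiv:2608.06597.

[7] D. Yang, *Spectral indistinguishability and learning-curve identifiability in quadratic networks*, arXiv:2610.20678.

[8] J. W. Helton, V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math. 60 (2007).

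[9] D. Plaumann, B. Sturmfels, C. Vinzant, *Computing linear matrix representations of Helton–Vinnikov curves*, arXiv:1011.6057.

[10] V. Vinnikov, *Self-adjoint determinantal representations of real plane curves*, Math. Ann. 296 (1993).

[11] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[12] Z. Dai, M. Karzand, N. Srebro, *Representation costs of linear neural networks: analysis and design*, NeurIPS (2021).

[13] F. Bach, *Consistency of trace norm minimization*, J. Mach. Learn. Res. (2008), arXiv:0710.2848.

## Appendix A: Generic Data

### 1. Coordinates

Put $e=d-k$. Every data set is equivalent to one in the set $\bar{\mathcal S}$ defined by two conditions:

- $C=(\operatorname{diag}\eta\mid0)$ with $\eta_1\ge\dots\ge\eta_k\ge0$;
- the lower right $e\times e$ block $\Sigma_{22}$ of $\Sigma$ is diagonal with nonincreasing entries.

Let $\mathcal S$ be the part where all these inequalities are strict. Its dimension is
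$$
m=d+dk-k(k-1)/2 .
$$
Eigenvectors of simple eigenvalues vary continuously, so all data near a point of $\mathcal S$ are equivalent to nearby points of $\mathcal S$. Consequently, a rotation-invariant semialgebraic set is thin if and only if its intersection with $\mathcal S$ is thin in $\mathcal S$. We work in $\bar{\mathcal S}$ from now on.

The polynomial $p_D$ has total degree $d$, degree at most $k$ in $z$, and leading term $t^d$. It has exactly $m$ free coefficients. This defines a polynomial map
$$
\pi:\bar{\mathcal S}\to\mathbb R^m,\qquad \pi(D)=p_D .
$$

A *sign matrix* is a diagonal matrix with entries $\pm1$. Equivalent points of $\mathcal S$ differ by conjugation of $\Sigma$ with a sign matrix. If $p_D$ is irreducible, only $\pm1$ act trivially, because any other commuting sign matrix would split the determinant. The class of $D$ then has exactly $2^{d-1}$ points in $\mathcal S$.

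### 2. Good Points

Let $M_t=t^q(\Sigma+t)^{-1}$, extended continuously to $t\in[0,\infty]$. For unit vectors $u$, put
$$
f(t,u)=u^TCM_tC^Tu .
$$
Call $D\in\mathcal S$ **good** if:

- **(G1)** The Jacobian of $\pi$ at $D$ is invertible.
- **(G2)** $p_D$ is irreducible over $\mathbb C$, and $\Sigma$ and $K(0)$ have simple spectra.
- **(G3)** All maximizers $(t,u)$ of $f$ have the same $u$ up to sign.
- **(G4)** Write $P=P(0)$ in an orthonormal eigenbasis of $K(0)$. If $\chi$ is a symmetric $\pm1$ matrix with unit diagonal and $\operatorname{tr}[(\chi\circ P)^3]=\operatorname{tr}P^3$, then $\chi_{ij}=\epsilon_i\epsilon_j$ for some signs $\epsilon_i$. Here $\circ$ is the entrywise product.

**Lemma A1.** *For generic $D$, every point of $\pi^{-1}(p_D)\subset\bar{\mathcal S}$ is good.*

*Proof.* We first show that each condition fails only on a thin set.

*(G1).* One point with invertible Jacobian suffices. Give $\Sigma$ diagonal entries $\kappa_i$, and set all admissible off-diagonal entries equal to $\varepsilon$. Put $\ell_i=t+\kappa_i-z\eta_i^2$, with $\eta_i=0$ for $i>k$. Choose $\kappa$ and $\eta$ so that the lines $\ell_i=0$ are distinct and no three meet in the affine plane. As $\varepsilon\to0$,
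$$
\frac{\partial p}{\partial\kappa_i}\to\prod_{l\ne i}\ell_l,\qquad
\frac{\partial p}{\partial(\eta_i^2)}\to-z\prod_{l\ne i}\ell_l,\qquad
\frac1\varepsilon\frac{\partial p}{\partial\Sigma_{ij}}\to-2\prod_{l\ne i,j}\ell_l .
$$
In the last two families $i\le k$, and in the last one $j>i$.

Consider a vanishing linear combination of these limits. Evaluating it at $\ell_i=\ell_j=0$ shows that the coefficients of the third family vanish. Restricting it to each line $\ell_i=0$ shows that the others vanish. Hence the Jacobian is invertible for small $\varepsilon\neq0$.

It follows that the image of $\pi$ has interior. A nonzero polynomial therefore pulls back to a nonzero polynomial, so **preimages of thin sets under $\pi$ are thin**.

*(G2) and (G4).* Reducibility is a Zariski-closed condition on forms of degree $d$, and $t^d-z$ is irreducible. So $p_D$ is generically irreducible. The spectrum of $\Sigma$ is clearly generically simple.

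The rational map $D\mapsto(K(0),P(0))$, defined on all data, attains every positive definite pair $(K,P)$. To see this, take
$$
\Sigma_0=K^{1/2}P^{-1}K^{1/2},\qquad \Sigma=\Sigma_0\oplus1,\qquad C=(K^{1/2}\Sigma_0^{1/2}\mid0).
$$
It therefore suffices to check the remaining conditions for generic pairs $(K,P)$. Simplicity of the spectrum of $K$ is generic. Moreover,
$$
\operatorname{tr}[(\chi\circ P)^3]-\operatorname{tr}P^3=6\sum_{i<j<l}(\chi_{ij}\chi_{jl}\chi_{il}-1)P_{ij}P_{jl}P_{il}.
$$
This is a nonzero polynomial in $P$ unless all triangle products of $\chi$ equal one, in which case $\chi_{ij}=\chi_{1i}\chi_{1j}$.

*(G3).* For fixed $\Sigma$, the function $C\mapsto\max f$ is convex, hence differentiable almost everywhere. At a point of differentiability $C\ne0$, its gradient equals $2uu^TCM_t\neq0$ for every maximizer $(t,u)$. The column space of the gradient determines $u$ up to sign. The set where (G3) fails is thus semialgebraic and null, hence thin.

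Finally, the points of $\bar{\mathcal S}$ that are not good form a set of dimension less than $m$. Its image under $\pi$ is thin, and so is the preimage of that image. ∎

### 3. Two Properties of $K$

**Lemma A2.** *Let $D$ be good.*

1. *If a matrix $\Delta(\theta)$ of real rational functions annihilates an eigenvector of $K(\theta)$ for infinitely many $\theta>0$, then $\Delta=0$.*
2. *If $p_{\tilde D}=p_D$ and $\tilde K=RKR^T$ for a constant orthogonal $R$, then $\tilde D$ is equivalent to $D$.*

*Proof.* (1) Stack the matrices $\Delta K^j$ for $0\le j<k$. The result has a nontrivial kernel at infinitely many $\theta$, so its $k\times k$ minors vanish identically. Its kernel over the field $\mathbb R(\theta)$ is therefore nonzero, and it is $K$-invariant by Cayley–Hamilton. By (2), (G2) and Gauss's lemma, the characteristic polynomial of $K$ is irreducible over $\mathbb R(\theta)$. So this kernel is the whole space.

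(2) The matrices $\Sigma$ and $\tilde\Sigma$ have the same distinct eigenvalues $\kappa_j$. In their eigenbases,
$$
K(t)=\sum_j\frac{c_jc_j^T}{\kappa_j+t},
$$
where $c_j$ are the columns of $C$, and similarly for $\tilde K$. Comparing residues gives $\tilde c_j=\pm Rc_j$. The signs can be absorbed into the input basis. ∎

## Appendix B: Proof of Theorem 1

### 1. Existence of the Rank-One Phase

Write a singular value decomposition as $\boldsymbol W=\sum_iu_iw_i^T$, with orthonormal $u_i$ and $w_i\neq0$. Then
$$
\Gamma(\boldsymbol W)=\sum_i\Gamma(u_iw_i^T).
$$
Together with (4), this shows that $g_D(\beta)>0$ exactly when $\tau<\max f$.

At an optimum every summand is nonnegative, since a negative one could be deleted. By (4), each $u_i$ then satisfies $f(t_i,u_i)\ge\tau$ for some $t_i$. As $\tau$ increases to $\max f$, compactness and (G3) force all the $u_i$ close to one line. They are orthonormal, so there is only one. This proves part 1.

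For $n=2$, we have $f(t,u)\le f(\infty,u)=\|C^Tu\|^2$. In that case (G3), and hence this conclusion, holds whenever the top singular value of $C$ is simple.

### 2. Data with the Same First Phase

Say that $\tilde D$ *matches* $D$ if the gains agree on a half-line extending below $\beta_1(D)$. Matching data have the same onset.

Suppose first that both are good. If their polynomials agree, they match by (5) and the previous step. Conversely, suppose they match. On an interval below the common onset, all minimizers of both have rank one. Their weight norms agree wherever the common convex gain is differentiable. By (6), the two irreducible polynomials share infinitely many zeros, so they are equal.

By Lemma A1, it remains to exclude matching competitors that are not good. Any two good points matching the same $\tilde D$ match each other, so they have the same polynomial. Sending $\tilde D$ to this polynomial defines a semialgebraic map on a subset of the points that are not good. Its image has dimension less than $m$, so the preimage of this image under $\pi$ is thin. For good $D$ outside this preimage, every matching competitor is good. This proves part 2.

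### 3. The Count

We use the following result.

**Theorem V** ([9, Theorems 2.1 and 4.2], based on [10]). *Let $A,B$ be real symmetric $r\times r$ matrices, where $A$ has distinct eigenvalues. Suppose that $\det(t+yA-zB)=0$ is a smooth complex projective curve. Then the real symmetric pairs with this determinant form exactly $2^{\binom{r-1}{2}}$ classes under simultaneous orthogonal conjugation.*

Call such a determinant, or its restriction to $y=1$, *smooth*. Smooth determinants are irreducible. So for fixed diagonal $A$, exactly $2^{r-1}2^{\binom{r-1}2}=2^{\binom r2}$ real symmetric matrices $B$ give the same smooth determinant.

**The case $k=d$.** The image of $\pi$ has interior among all polynomials of degree $d$ with leading term $t^d$, so $p_D$ is generically smooth. Every real symmetric pair with this determinant has the spectra of $\Sigma$ and $C^TC$, so it comes from data. Also, $C^TC$ determines $C$ up to an output rotation. Theorem V gives the count.

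**The case $k<d$.** We deform to the square case. For generic $D$, the fibre $\pi^{-1}(p_D)$ is compact, because the spectra are fixed, and discrete, by Lemma A1. Let $\nu$ be its cardinality. All its points share $\eta$. They also share $A=\Sigma_{22}$, because the coefficient of $(-z)^k$ in $p_D$ is $\prod_i\eta_i^2\cdot\det(t+A)$.

By the square case in dimension $e$, for generic $A$ there is a nonempty open set of $B$ for which $\det(t+A-zB)$ is smooth. On this set, the map $B\mapsto\det(t+A-zB)$ has finite fibres. Its image therefore has full dimension $e(e+1)/2$ among the polynomials of degree $e$ with this restriction to $z=0$. By Sard's theorem, we can choose $B_0$ whose determinant is both smooth and a regular value.

For $\tilde D\in\bar{\mathcal S}$ and symmetric $B$, consider
$$
\det\!\big(t+\tilde\Sigma-z(\operatorname{diag}\tilde\eta^2\oplus\varepsilon B)\big).\tag{B1}
$$
Let $\Pi_\varepsilon(\tilde D,B)$ list its coefficients, with those of $z^{k+j}$ divided by $\varepsilon^j$ for $j\ge1$. This map is polynomial in $\varepsilon$.

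At $\varepsilon=0$, the terms of $z$-degree at most $k$ give $p_{\tilde D}$. Those of $z$-degree at least $k$ give
$$
(-z)^k\prod_i\tilde\eta_i^2\cdot\det(t+\tilde\Sigma_{22}-zB).
$$
So $\Pi_0$ has a block triangular Jacobian, and $Y_0=\Pi_0(D,B_0)$ is a regular value with exactly $\nu\,2^{\binom e2}$ preimages.

Take small $\varepsilon>0$ and $Y$ near $Y_0$ such that the polynomial encoded by $Y$ is smooth. Consider any real symmetric pair with this determinant. Its first matrix has eigenvalues near those of $\Sigma$. Its second matrix has characteristic polynomial
$$
t^d+\alpha_1t^{d-1}+\dots+\alpha_kt^e+\varepsilon\alpha_{k+1}t^{e-1}+\dots+\varepsilon^e\alpha_d,
$$
where the $\alpha_j$ are entries of $Y$ and $\alpha_k$ is bounded away from zero. This polynomial has $k$ roots near the $\eta_i^2$. Rescaling $t$ by $\varepsilon$ shows that the other $e$ roots are $O(\varepsilon)$.

The pair can therefore be rotated into the form (B1), with $(\tilde D,B)$ in a fixed compact set. By compactness, all such solutions lie near preimages of $Y_0$. By the implicit function theorem, there is exactly one near each preimage.

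As in App. A.1, each orthogonal class accounts for $2^{d-1}$ of these solutions. Theorem V now gives $\nu\,2^{\binom e2}=2^{\binom d2}$. The number of classes in the original fibre is
$$
\frac{\nu}{2^{d-1}}=2^{\binom{d-1}2-\binom e2}=2^{(k-1)(2d-k-2)/2}.\qquad∎
$$

## Appendix C: Proof of Theorem 2

### 1. From One Equality to a Family of Equalities

For $s,a,b\ge0$, put $J=1+a(\Sigma+s)+bC^TC$ and define
$$
D_{s,a,b}=\big(J^{-1/2}(\Sigma+s)J^{-1/2},\;CJ^{-1/2}\big).
$$
Its spectral polynomial is
$$
\frac{\det(tJ+\Sigma+s-zC^TC)}{\det J}.
$$
Numerator and denominator are determinants of linear combinations of $1$, $\Sigma$ and $C^TC$, so the homogenization of $p_D$ determines both. Data with equal spectral polynomials therefore keep equal spectral polynomials under this deformation.

**Lemma C1.** *Let $F$ be a rotation-invariant semialgebraic function of the data. For almost every $D\in\mathcal S$, the following holds. If $p_{\tilde D}=p_D$ and $F(\tilde D)=F(D)$, then*
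$$
F(\tilde D_{s,a,b})=F(D_{s,a,b})\quad\text{for all sufficiently small }s,a,b\ge0.\tag{C1}
$$

*Proof.* Cover the points satisfying (G1) by countably many open balls in $\mathcal S$ on which $\pi$ is a diffeomorphism onto its image. For two such balls $V,\tilde V$, let $Z$ be the subset of $\pi(V)\cap\pi(\tilde V)$ on which
$$
F\circ(\pi|_V)^{-1}=F\circ(\pi|_{\tilde V})^{-1}.
$$
The set $Z$ is semialgebraic, so $\pi^{-1}(\partial Z)$ is thin. Discard these countably many sets and the exceptional set of Lemma A1.

Now let $D\in V$ and $\tilde D\in\tilde V$ satisfy the hypotheses. Then $p_D$ lies in the interior of $Z$. For small parameters, the deformed data are equivalent to points of $V$ and $\tilde V$, respectively, and their common polynomial still lies in $Z$. ∎

Both $N$ and $\beta_2$ are semialgebraic, and so is the set of $D$ for which Theorem 2 fails. A null semialgebraic set is thin. It therefore suffices to show that **good points with equal polynomials are equivalent if they satisfy (C1)** for $F=N$ or $F=\beta_2$.

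### 2. The Weight Norm: Arbitrary Depth

The least-squares solution for $D_{s,a,b}$ is $C(\Sigma+s)^{-1}J^{1/2}$. Hence
$$
N(D_{s,a,b})=n\operatorname{tr}\big(P(s)+aK(s)+bK(s)^2\big)^{1/n}.
$$
Fix a small $s\ge0$. This expression is real analytic in $a,b>0$, so (C1) extends to all $a,b>0$.

The matrices $K(s)$ and $\tilde K(s)$ have the same distinct eigenvalues $\lambda_i>0$. Write $P=P(s)$ and $\tilde P=\tilde P(s)$ in the respective eigenbases. Setting $a=1/\varepsilon$ and $b=v/\varepsilon$ gives, for all $\varepsilon,v>0$,
$$
\operatorname{tr}(H+\varepsilon P)^{1/n}=\operatorname{tr}(H+\varepsilon\tilde P)^{1/n},\qquad H=\operatorname{diag}(\lambda_i+v\lambda_i^2).\tag{C2}
$$

**Separating the eigenvalues.** The eigenvalues of $H+\varepsilon P$ have expansions
$$
\mu_i=H_{ii}+\varepsilon P_{ii}+\varepsilon^2\sum_{j\ne i}\frac{P_{ij}^2}{(\lambda_i-\lambda_j)\big(1+v(\lambda_i+\lambda_j)\big)}+\cdots,\tag{C3}
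$$
in which every coefficient is rational in $v$. So $\mu_i^{1/n}$ is $(1+v\lambda_i)^{1/n}$ times a power series in $\varepsilon$ with coefficients rational in $v$.

The functions $(1+v\lambda_i)^{1/n}$ are linearly independent over the rational functions. Indeed, continuing a linear relation once around $v=-1/\lambda_i$ multiplies its $i$th term by a nontrivial $n$th root of unity and leaves the other terms unchanged. That term must therefore vanish.

Applying this to each order of (C2) gives $\mu_i=\tilde\mu_i$ as power series, for every $i$.

**Recovering $P$.** The first order of (C3) gives $\tilde P_{ii}=P_{ii}$. For fixed $i$, the second-order terms have distinct poles in $v$, which gives $\tilde P_{ij}^2=P_{ij}^2$. The coefficient of $\varepsilon^3$ in $\sum_i\mu_i^3=\operatorname{tr}(H+\varepsilon P)^3$ gives $\operatorname{tr}\tilde P^3=\operatorname{tr}P^3$.

Condition (G4) consists of finitely many non-vanishing conditions, so it persists for small $s$. It yields $\tilde P=SPS$ for a sign matrix $S$.

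**Recovering $K$.** Choose analytic orthonormal eigenbases $O(s)$ of $K(s)$ and $\tilde O(s)$ of $\tilde K(s)$ on a small compact interval. One sign matrix $S$ works for infinitely many $s$, and hence for all $s$ by analyticity. With $R(s)=\tilde O(s)SO(s)^T$, we obtain
$$
\tilde K=RKR^T,\qquad \tilde K'=RK'R^T .
$$
Differentiating the first identity and subtracting the second gives $[R^TR',K]=0$. The matrix $R^TR'$ is antisymmetric, and $K$ is symmetric with simple spectrum, so $R^TR'=0$.

Thus $R$ is constant, and $\tilde K=RKR^T$ as rational functions. Lemma A2(2) proves (a). ∎

### 3. The Second Transition: One Hidden Layer

**The transition condition.** Let $n=2$ and $k\ge2$, and let $C$ have distinct positive singular values. The function (3) is strictly concave, so $\boldsymbol W(\beta)$ is unique and continuous. By App. B.1 and convergence to $C\Sigma^{-1}$, we have $0<\beta_2<\beta_1$. By continuity, $\boldsymbol W(\beta_2)=uw^T$ has rank one.

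Let $U,V$ collect the singular vectors of $\boldsymbol W$ with nonzero singular values. The standard optimality condition for the nuclear norm [13] is
$$
C-\boldsymbol W\Sigma=\beta(UV^T+Z),\qquad U^TZ=0,\quad ZV=0,\quad\|Z\|_{\rm op}\le1 .
$$
Whenever the rank is at least two, the second singular value of the left side equals $\beta$. By continuity, this also holds at $\beta_2$. At that point, $\beta_2Z=(1-uu^T)C$ must therefore have operator norm $\beta_2$. So $\beta_2^2$ is an eigenvalue of the compression of $CC^T$ to $u^\perp$, which means
$$
u^T\operatorname{adj}(\beta_2^2-CC^T)\,u=0 .\tag{C4}
$$
Uniqueness of $\boldsymbol W$ also shows that $t=\beta_2/\|w\|$ is the only maximizer in (5), and that the top eigenvalue of $K(t)$ is simple.

**The deformed condition.** Apply this to $D_{s,0,b}$, with $(s,b)$ in a small open square of positive values. Let $\beta$ be its second transition and $t$ the associated maximizer. By (C1) and (5), both are the same for $\tilde D_{s,0,b}$. Put
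$$
\theta=s+t,\qquad \xi=\beta^{-2}-b,\qquad \xi_i=\eta_i^{-2}.
$$
For the deformed data, $K(t)$ becomes $K(\theta)(1+tbK(\theta))^{-1}$, and $CC^T$ becomes $\operatorname{diag}\big(1/(\xi_i+b)\big)$.

So $u=u(\theta)$ is the unit top eigenvector of $K(\theta)$, unique up to sign. The relation $\beta=t\|w\|$ becomes
$$
\beta=\frac{t}{1+tb\,h(\theta)}\sqrt{u^TP(\theta)u+b\,h(\theta)^2}.\tag{C5}
$$
Condition (C4) becomes
$$
\sum_iu_i(\theta)^2\,(\xi_i+b)\prod_{j\ne i}(\xi_j-\xi)=0.\tag{C6}
$$
For fixed $\theta$ and $b$, the right side of (C5) is strictly increasing in $t$. Hence $(\theta,b,\beta)$ determines $t$, and therefore $s$.

If $\xi=\xi_i$, then (C6) forces $u_i(\theta)=0$. Apply Lemma A2(1) to the constant row selecting coordinate $i$: this is possible for only finitely many $\theta$. Since $\xi=\xi_i$ and $b$ determine $\beta$, only finitely many $s$ occur for each $b$. These parameter pairs form a thin set, which we remove from the square.

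For the remaining pairs, (C6) is equivalent to
$$
\sum_i\frac{u_i(\theta)^2}{\xi-\xi_i}=\beta^2 .\tag{C7}
$$
Thus $(\theta,\xi)$ determines $\beta$, then $b$, and then $s$. The semialgebraic map $(s,b)\mapsto(\theta,\xi)$ is injective, so its image contains an open rectangle.

**Recovering $K$.** Equation (C7) also holds for $\tilde u$, with the same $\theta,\xi,\beta$ and the same distinct $\xi_i$. On the rectangle, therefore,
$$
\sum_i\frac{u_i(\theta)^2-\tilde u_i(\theta)^2}{\xi-\xi_i}=0 .
$$
Comparing residues in $\xi$ gives $\tilde u_i(\theta)^2=u_i(\theta)^2$ for all $\theta$ in an interval. So a single sign matrix $S$ satisfies $\tilde u(\theta)=Su(\theta)$ for infinitely many $\theta$. Both eigenvectors have eigenvalue $h(\theta)$, so
$$
\big(S\tilde K(\theta)S-K(\theta)\big)u(\theta)=0
$$
for these $\theta$. Lemma A2(1) gives $\tilde K=SKS$, and Lemma A2(2) proves (b). ∎
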